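\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\MCErr}{\operatorname{MCErr}}
\newcommand{\SwErr}{\operatorname{SwapErr}}
\newcommand{\Cov}{\operatorname{Cov}}
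\newcommand{\imp}{\operatorname{imp}}
\newcommand{\Imp}{\operatorname{Imp}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\ad}{\mathrm{ad}}

\title{Sample Complexity of Multilevel Multicalibration\\ for Every VC Family of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-level property is a sequence of statistics, such as mean, variance, and skewness, each identifiable once its predecessors are known. Multicalibrating one takes $\widetilde\Theta(\eps^{-(k+2)})$ samples when the groups are chosen adversarially for the given $k$ and $\eps$. We ask what it takes for a fixed family of groups, and we treat every binary family of finite VC dimension. Two numbers govern the answer. Asking about membership in $m$ groups distinguishes about $m^d$ kinds of individuals if the questions are fixed in advance, and about $m^r$ kinds if they are adaptive. Here $d$ is the dual VC density, which is finite, and $r$ is a rank of Shelah's, which is an integer or infinite.

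For every such family and every regular $k$-level property, swap multicalibration has sample complexity $\widetilde\Theta(\eps^{-(2+\min\{k,r\})})$. Ordinary multicalibration has exponent $2+\vartheta\min\{k,d\}$, where $2/7\le\vartheta\le1$ always and $\vartheta\to1$ uniformly as $k/d$ tends to zero or to infinity. Thus the ordinary exponent is bounded in the number of levels, and its limit is exactly $2+d$. For thresholds on a line, ordinary multicalibration takes $\widetilde O(\eps^{-3})$ samples for every $k$, while swap multicalibration takes $\widetilde\Theta(\eps^{-(k+2)})$.
\end{abstract}

\tableofcontents

\section{Introduction}

A calibrated prediction can be taken at face value: it is correct on average over the individuals who receive it~\cite{dawid}. Multicalibration asks that this stay true inside each member of a family $\cG$ of groups~\cite{hkrr}. Many useful statistics can be calibrated only together with others. Variance must be reported with the mean, and conditional value at risk with a quantile~\cite{jung,scope}. Lu, Balasubramanian, Podkopaev, and Kasiviswanathan~\cite{multilevel} formalized sequences of $k$ such statistics and showed that multicalibrating them takes $\widetilde\Theta(\eps^{-(k+2)})$ samples. In their theorem each new level costs a factor $1/\eps$. They contrast this with multilevel stochastic optimization, where the exponent does not depend on the number of levels.

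Their lower bound uses groups that are built for the given $k$ and $\eps$. In applications the groups come first. A hospital that forecasts length of stay may want guarantees on all age ranges, on all combinations of diagnosis and insurer, or on all nodes of the hierarchy of sites, departments, and wards. It then decides how many features of the outcome law to report. The worst-case theorem does not say whether adding skewness to the mean and variance will cost this hospital another factor $1/\eps$. We ask which group families pay for additional levels, and for how many.

We consider two standard error measures. \emph{Ordinary} multicalibration, the notion in~\cite{multilevel}, tests one group across all prediction values. \emph{Swap} multicalibration~\cite{swap} may test a different group at each prediction value.

\subsection{Main Results}

Fix a family $\cG$ of binary groups that has finite VC dimension and contains the whole population. Let $\pi(m)$ be the largest number of membership patterns that $m$ groups can produce. Let $\pi^{\ad}(m)$ be the same count when each group may be chosen after seeing membership in the earlier ones. Define
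\[
d=\limsup_{m\to\infty}\frac{\log\pi(m)}{\log m},
\qquad
r=\limsup_{m\to\infty}\frac{\log\pi^{\ad}(m)}{\log m}.
\]
Our results hold for every such family and for every $k$-level property that satisfies the regularity conditions of~\cite{multilevel}.

\paragraph{Swap Multicalibration.}
The sample complexity is
\[
\widetilde\Theta\!\left(\eps^{-(2+\min\{k,r\})}\right).
\]
Each of the first $r$ levels costs a factor $1/\eps$, and later levels do not change the exponent. The exponent is always an integer, and it is the same for all regular properties with $k$ levels.

\paragraph{Ordinary Multicalibration.}
The exponent $\alpha$ of $1/\eps$ in the sample complexity satisfies
\[
\max\left\{\frac27,\ 1-C\left(\frac{\min\{k,d\}}{\max\{k,d\}}\right)^{1/6}\right\}\min\{k,d\}
\ \le\ \alpha-2\ \le\ \min\{k,d\},
\]
where $C$ is a universal constant. For any fixed family, the exponent therefore converges to $2+d$ as levels are added. The limit is achieved by a deterministic predictor whose buckets are chosen without looking at the outcomes or the property. In the other direction, \emph{every} family with $d$ sufficiently large compared with $k$ has exponent close to the worst case $k+2$.

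\paragraph{Canonical Group Families.}
Section~\ref{sec:examples} verifies the following values.
\begin{center}
\begin{tabular}{lcccc}
\hline
Groups & $d$ & $r$ & Ordinary, $k\to\infty$ & Swap, every $k$\\
\hline
Thresholds or intervals on $\R$ & $1$ & $\infty$ & $3$ & $2+k$\\
Halfspaces or boxes in $\R^D$ & $D$ & $\infty$ & $2+D$ & $2+k$\\
Conjunctions of $D$ categorical attributes & $D$ & $D$ & $2+D$ & $2+\min\{k,D\}$\\
Nodes of a hierarchy of depth $D$ & $1$ & $D$ & $3$ & $2+\min\{k,D\}$\\
\hline
\end{tabular}
\end{center}
The first row separates the two notions by a polynomial of arbitrarily large degree.

The ordinary bounds do not identify $\alpha$ exactly at a fixed pair $(k,d)$. All results concern sample size rather than running time. As in~\cite{multilevel}, $k$ is fixed while $\eps\to0$, and constant factors may depend on it.

\subsection{Proof Overview}

\paragraph{Lower Bound.}
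We first remove the dependence among levels. On a small simplex of outcome laws, the residual is an invertible linear image of the residual for a vector mean. It then suffices to find a \emph{rigid configuration}. This is a set of $N$ contexts, each labeled by a point of $[0,1]^k$, such that in any bucket that mixes contexts the label is correlated with the groups. A multicalibrated predictor must keep these contexts apart, and calibrating $N$ separate buckets takes $N/\eps^2$ samples.

Since we cannot design the groups, we must find rigid configurations inside an arbitrary family. We give three constructions. For swap error, Ramsey's theorem extracts a hierarchy of depth $\min\{k,r\}$ whose nodes are differences of two groups or complements. For ordinary error with many levels, we sample groups at several densities and give each density its own block of label coordinates. A fine block can interfere with a coarse one, but the interference grows only like the square root of Hamming distance, and this is small enough to be absorbed. For ordinary error with few levels, we build a long ordered sequence in a space of fixed dimension whose initial segments are separated by affine functions with large margin. We then show that a random projection of any sufficiently rich set of membership patterns lands near a large part of the $k$-fold product of this sequence.

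\paragraph{Upper Bound.}
If the groups are nearly constant on the cells of a partition, then calibrating each cell gives multicalibration for any property. An entropy argument produces about $\eps^{-d}$ cells that suffice for ordinary error. An induction on $r$ produces $O(\eps^{-r})$ cells that suffice for swap error. When $k$ is the smaller parameter, we run the forecaster of~\cite{multilevel} on a finite cover of the family.

\subsection{Related Work}

\paragraph{Multicalibration and Sample Complexity.}
The closest work is~\cite{multilevel} and its predecessor by Collina, Lu, Noarov, and Roth~\cite{clnr}, which found the exponent $3$ for a scalar mean. Both take the worst case over families of a given cardinality. Noarov and Roth~\cite{deterministic} attain the scalar rate with deterministic predictors, and Okoroafor~\cite{okoroafor} studies learners with an ERM oracle. Hu, Peale, and Reingold~\cite{hpr} characterize the sample complexity of the weaker requirement of multiaccuracy. Huang, Morgenstern, Roth, and Zhang~\cite{huang} exploit low-dimensional conditional means in the online multiclass problem. We impose no such condition on the data.

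Hiding signs in small perturbations of a known baseline is the method of~\cite{clnr,multilevel}. Our decoding step is closest to that of Lu, Noarov, and Roth~\cite{cma}, whose baseline is also much coarser than the perturbation. We use the approximation of thresholds from~\cite{online} as a black box.

\paragraph{Swap Multicalibration.}
Gopalan, Kim, and Reingold~\cite{swap} introduced the swap notion and related it to omniprediction. Upper bounds for means and for scalar elicitable properties appear in~\cite{luo,hu}.

\paragraph{Densities and Regularity Lemmas.}
VC density and its dual were studied by Assouad~\cite{assouad}. Bhaskar~\cite{bhaskar} introduced the adaptive count and proved that its growth exponent, the thicket density, equals Shelah's local $\omega$-rank. Lemma~\ref{lem:rank} is a form of his theorem, which we reprove in the terms we need. Partitions on which sets are nearly constant are familiar from range searching~\cite{cw} and from regularity lemmas for VC classes~\cite{afn,ls}. Our partition for swap error is an averaged version of the partition into good sets of Malliaris and Shelah~\cite{ms}; see~\cite{cj} for recent bounds in terms of Littlestone dimension. The main new step here is the converse, that these partitions give the right sample exponent for every family once there are enough levels.

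\paragraph{Organization.}
Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:examples} treats the examples.

\section{Basic Setup}\label{sec:setup}

\subsection{Multilevel Properties}

Let $\cX$ and $\mathcal Y$ be standard Borel spaces, let $\cM$ be a convex class of laws on $\mathcal Y$, and let $\cP\subset\R^k$ be a compact rectangle, where $k\ge1$. Following~\cite{multilevel}, a \emph{$k$-level property} is a map $\Gamma:\cM\to\cP$ together with a measurable residual
\[
R:\cP\times\mathcal Y\to[-R_{\max},R_{\max}]^k .
\]
Write $R(p,\mu)=\E_{Y\sim\mu}R(p,Y)$. The coordinate $R_j$ depends on $p$ only through $p_1,\dots,p_j$. When $p_i=\Gamma_i(\mu)$ for all $i<j$, we have $R_j(p,\mu)=0$ if and only if $p_j=\Gamma_j(\mu)$. We call the property \emph{regular} if Assumptions~\ref{ass:witness} and~\ref{ass:grid} below hold.

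\subsection{Multicalibration Error and Sample Complexity}

Throughout, $\cG$ is a family of measurable maps $\cX\to\{0,1\}$ that has finite VC dimension and contains the constant $1$. To avoid measurability issues, we assume that every group is a pointwise limit of a sequence from a fixed countable subfamily.

A randomized predictor $\Pi$ is a Markov kernel from $\cX$ to $\cP$. Let $(X,Y)\sim\mathsf D$, and let $P\sim\Pi_X$ be conditionally independent of $Y$ given $X$. Define
\begin{align*}
\MCErr_{\mathsf D}(\Pi;\cG)&=\sup_{g\in\cG}\ \E\bigl\|\E[g(X)R(P,Y)\mid P]\bigr\|_1,\\
\SwErr_{\mathsf D}(\Pi;\cG)&=\sup_{(g_p)}\ \E\bigl\|\E[g_P(X)R(P,Y)\mid P]\bigr\|_1 .
\end{align*}
The second supremum is over measurable maps $p\mapsto g_p\in\cG$ with finite range. The first quantity is the error used in~\cite{multilevel}, and it is at most the second.

A distribution $\mathsf D$ is \emph{$\cM$-compatible} if the conditional law of $Y$ given $X$ lies in $\cM$ almost surely. Let $\SC(\eps)$ be the least $n$ for which some learner, given $n$ i.i.d.\ samples from any $\cM$-compatible $\mathsf D$, returns $\Pi$ with $\MCErr_{\mathsf D}(\Pi;\cG)\le\eps$ with probability at least $2/3$. The learner knows $\cG$ and the property, and it may randomize. Define $\SC^{\sw}(\eps)$ in the same way from $\SwErr$. The \emph{ordinary exponent} is
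\[
\alpha=\limsup_{\eps\to0}\frac{\log\SC(\eps)}{\log(1/\eps)}.
\]

\subsection{The Two Densities}

Groups $g_1,\dots,g_m$ \emph{cut out $N$ patterns} if $x\mapsto(g_1(x),\dots,g_m(x))$ takes $N$ values. Thus $\pi(m)$ is the largest such $N$. Finite VC dimension implies that $\pi$ grows polynomially~\cite{assouad}, so $d<\infty$. If $\cG$ is finite, then $d=0$. Otherwise some further group always creates a new pattern, so $d\ge1$.

A \emph{decision tree} is a finite binary tree whose internal nodes query groups. We identify each node with the set of contexts that reach it. Thus $\pi^{\ad}(m)$ is the largest number of nonempty leaves in a decision tree of depth at most $m$, and $d\le r$. A \emph{literal} is a function $g$ or $1-g$ with $g\in\cG$. The following structure describes $r$. It consists of decision lists of length $M$, nested to depth $s$.

\begin{definition}[Comb]
An \emph{$(M,s)$-comb} in $A\subseteq\cX$ consists of contexts $x_a\in A$ for $a\in[M]^s$ and literals $h_u$ for words $u$ over $[M]$ of length $1,\dots,s$, such that
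\[
h_{(a_1,\dots,a_{j-1},i)}(x_a)=\1\{i=a_j\}
\qquad\text{for all }a\in[M]^s,\ j\in[s],\ i\le a_j .
\]
An $(M,0)$-comb is a single context.
\end{definition}

\begin{lemma}[Few Leaves Contain Deep Combs]\label{lem:few}
Suppose $A$ contains no $(M,s+1)$-comb. Then in any decision tree, at most $2^{M-1}$ leaves $F$ are such that $A\cap F$ contains an $(M,s)$-comb.
\end{lemma}

\begin{proof}
Call a node \emph{rich} if its intersection with $A$ contains an $(M,s)$-comb. Ancestors of rich nodes are rich. If there are more than $2^{M-1}$ rich leaves, then some root-to-leaf path passes through $M$ nodes that have two rich children. At the $i$-th such node, let $h_i$ be the literal that equals $1$ on the child off the path, and take an $(M,s)$-comb in the intersection of that child with $A$. On this comb $h_i=1$, and $h_{i'}=0$ for $i'<i$. The $M$ combs together form an $(M,s+1)$-comb in $A$, a contradiction.
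\end{proof}

\begin{lemma}[Combs Determine the Adaptive Density; cf.~\cite{bhaskar}]\label{lem:rank}
The number $r$ is the supremum of the integers $s$ such that $\cX$ contains an $(M,s)$-comb for every $M$.
\end{lemma}

\begin{proof}
The $M^s$ contexts of an $(M,s)$-comb are separated by a decision tree of depth $sM$, which finds $a_1,\dots,a_s$ in turn. Hence $r$ is at least the supremum.

For the converse, we show by induction on $s$ that a set $A$ with no $(M,s+1)$-comb meets at most $2^M(2^{M+1}m)^s$ leaves of any tree of depth at most $m$, where $m\ge1$. The case $s=0$ is Lemma~\ref{lem:few}. Let $s\ge1$, and define rich nodes as above. If the root is not rich, apply the induction hypothesis. Otherwise, the rich nodes without rich children are leaves of a truncated tree, so there are at most $2^{M-1}$ of them. There are thus at most $2^Mm$ rich nodes. Every leaf is rich or lies in the subtree of a non-rich child of a rich node. There are at most $2^{M+1}m$ rich leaves and such children in total, and the induction hypothesis applies to each of the children.
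\end{proof}

\section{The Lower Bound}\label{sec:lower}

We first reduce both lower bounds to a question about the groups alone. We then answer that question with three constructions.

\subsection{Regularity Assumptions}

\begin{assumption}[Witness Family]\label{ass:witness}
There are a nondegenerate compact rectangle $\mathcal R_0\subseteq\cP$, laws $\mu_v\in\cM$ for $v\in\mathcal R_0$, and constants $c_0,C_0>0$ such that for all $v\in\mathcal R_0$, $p\in\cP$, and $j\in[k]$,
\[
c_0|p_j-v_j|-C_0\sum_{i<j}|p_i-v_i|\ \le\ |R_j(p,\mu_v)|\ \le\ C_0\sum_{i\le j}|p_i-v_i| .
\]
\end{assumption}

This follows from Assumption~3.1 of~\cite{multilevel} by Lemma~3.5 there. Since $\cM$ is convex, we do not need the condition on Kullback--Leibler divergence made in that paper.

\subsection{Main Result}

\begin{theorem}[Lower Bounds for Every Group Family]\label{thm:lower}
Suppose Assumption~\ref{ass:witness} holds.
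\begin{enumerate}[label=(\roman*)]
\item With $s=\min\{k,r\}$, we have $\SC^{\sw}(\eps)=\Omega\bigl(\eps^{-(2+s)}/\log^s(1/\eps)\bigr)$.
\item We have $\alpha-2\ge\frac27\min\{k,d\}$ and $\alpha-2\ge d\,\bigl(1+2\sqrt{d/k}\bigr)^{-2}$.
\item If $d>0$, then $\alpha-2\ge k\bigl(1-C(k/d)^{1/6}\bigr)$ for a universal constant $C$.
\end{enumerate}
\end{theorem}

\subsection{From Rigid Configurations to Sample Complexity}

A \emph{configuration} is a nonempty finite set $Z\subseteq\cX$ with a map $b:Z\to[0,1]^k$. Its size is $|Z|$. A distribution $\nu$ on $Z$ is \emph{mixed} if no context has mass above $9/10$. We write $\Cov_\nu(g,b)=\E_\nu[g\cdot(b-\E_\nu b)]\in\R^k$.

\begin{definition}[Rigidity]
Let $\tau\in(0,1]$. A configuration is \emph{$\tau$-rigid} if there is a finitely supported distribution $\lambda$ on $\cG$ such that
\[
\E_{g\sim\lambda}\|\Cov_\nu(g,b)\|_1\ge\tau\qquad\text{for every mixed }\nu .
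\]
It is \emph{$\tau$-swap-rigid} if $\max_{g\in\cG}\|\Cov_\nu(g,b)\|_1\ge\tau$ for every mixed $\nu$.
\end{definition}

The next lemma lets us treat a multilevel residual as the residual of a vector mean.

\begin{lemma}[Linearizing the Residual]\label{lem:linear}
Under Assumption~\ref{ass:witness}, there are an affine map $u\mapsto\mu[u]$ from $[0,1]^k$ to $\cM$, a Borel set $\cP^\circ\subseteq\cP$, and $c_1>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $p\in\cP^\circ$, we have $R(p,\mu[u])=J(p)(u-q(p))$ for all $u$, where $q(p)\in\R^k$ and the matrix $J(p)$ are measurable in $p$, and $\|J(p)z\|_1\ge c_1\|z\|_1$ for all $z$.
\item For $p\notin\cP^\circ$, we have $\|R(p,\mu[u])\|_1\ge c_1$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $v$ and $t>0$ with $v,v+te_1,\dots,v+te_k\in\mathcal R_0$, and let $\mu^0,\mu^1,\dots,\mu^k$ be the corresponding witness laws. Put $\cP^\circ=\{p\in\cP:\|p-v\|_1\le\delta\}$, and let
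\[
\widetilde J_{ji}(p)=R_j(p,\mu^i)-R_j(p,\mu^0).
\]
All entries are at most $2R_{\max}$ in absolute value. For $p\in\cP^\circ$, Assumption~\ref{ass:witness} gives
\[
|\widetilde J_{ji}(p)|\le2C_0\delta\quad(j<i),
\qquad
|\widetilde J_{ii}(p)|\ge c_0(t-\delta)-2C_0\delta .
\]
For small $\delta$, the lower triangular part of $\widetilde J(p)$ therefore has an inverse bounded independently of $p$ and $\delta$, and the remaining part is $O(\delta)$. Fix $\delta$ so small that $\widetilde J(p)^{-1}$ exists and is bounded on $\cP^\circ$.

For $\kappa\in(0,1/k]$, let $\mu[u]=\mu^0+\kappa\sum_iu_i(\mu^i-\mu^0)$, which lies in $\cM$ by convexity. Then $R(p,\mu[u])=R(p,\mu^0)+\kappa\widetilde J(p)u$. This gives (i) with $J=\kappa\widetilde J$ and $q(p)=-J(p)^{-1}R(p,\mu^0)$.

The left inequality of Assumption~\ref{ass:witness} and induction on $j$ give $\|p-v\|_1\le C\|R(p,\mu^0)\|_1$. Hence $\|R(p,\mu[u])\|_1\ge\delta/C-2k^2\kappa R_{\max}$ for $p\notin\cP^\circ$. Taking $\kappa$ small gives (ii).
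\end{proof}

\begin{proposition}[Rigid Configurations Require Many Samples]\label{prop:rigid}
Under Assumption~\ref{ass:witness}, there is $c>0$, depending only on the property, such that the following holds. If there is a $\tau$-rigid configuration of size $N$, then $\SC(\eps)\ge cN/\eps^2$ for all $\eps\le c\tau$. If there is a $\tau$-swap-rigid one, then the same holds for $\SC^{\sw}$.
\end{proposition}

\begin{proof}
Let $\eps\le c_1\tau/1400$ and $\eta=50\eps/c_1\le1/8$. For $\theta\in\{\pm1\}^Z$, put
\[
u_\theta(x)=\tfrac14\1+\tfrac12b(x)+\eta\theta_xe_1 .
\]
Under $\mathsf D_\theta$, the context $X$ is uniform on $Z$ and $Y\sim\mu[u_\theta(X)]$.

\paragraph{Most Buckets Are Not Mixed.}
Let $\Pi$ have error at most $\eps$ under $\mathsf D_\theta$. Let $\nu_P$ be the conditional law of $X$ given $P$. It is determined by $\Pi$ and does not otherwise involve $\theta$. Write $\1^\circ=\1\{P\in\cP^\circ\}$. Lemma~\ref{lem:linear}(ii), applied with the constant group, gives $\Prob[P\notin\cP^\circ]\le\eps/c_1$. Lemma~\ref{lem:linear}(i) gives, for every group $g$,
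\begin{equation}\label{eq:bias}
\E\Bigl[\1^\circ\bigl\|\E_{\nu_P}[g\cdot(u_\theta-q(P))]\bigr\|_1\Bigr]\le\eps/c_1 .
\end{equation}
For any $\nu$ and any vector $q$,
\[
\tfrac12\Cov_\nu(g,b)=\E_\nu[g\cdot(u_\theta-q)]-\E_\nu[g]\,\E_\nu[u_\theta-q]-\eta\Cov_\nu(g,\theta)e_1 .
\]
Therefore $\E[\1^\circ\|\Cov_{\nu_P}(g,b)\|_1]\le4\eps/c_1+2\eta$. In the ordinary case, average this over $g\sim\lambda$. In the swap case, the same inequalities hold when $g$ depends on $P$, and we take the maximizing group; only finitely many groups are distinct on $Z$. In both cases,
\[
\Prob[P\notin\cP^\circ\text{ or }\nu_P\text{ is mixed}]
\le\frac{\eps}{c_1}+\frac{104\eps}{c_1\tau}\le\frac3{40}.
\]

\paragraph{Recovering the Signs.}
To guess $\theta_x$, draw $P\sim\Pi_x$ and, if $P\in\cP^\circ$, output the sign of
\[
q_1(P)-\tfrac14-\tfrac12\E_{\nu_P}b_1
=\eta\,\E_{\nu_P}\theta-\bigl(\E_{\nu_P}u_{\theta,1}-q_1(P)\bigr).
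\]
The left side can be computed from $\Pi$. The guess is correct if $P\in\cP^\circ$, $\nu_P(x)>9/10$, and the last bracket is smaller than $4\eta/5$ in absolute value. Now take $x=X$ uniform. The probability that $\nu_P$ is not mixed and $X$ is not its heaviest context is at most $1/10$. By~\eqref{eq:bias} with $g=1$ and Markov's inequality, the probability that $P\in\cP^\circ$ and the bracket is too large is at most $1/40$. So the guess is correct with probability at least $4/5$.

A learner that succeeds with probability $2/3$ for every $\theta$ thus guesses $\theta_X$ with probability at least $8/15$, also when $\theta$ is uniformly random. Since $\mu[u]$ is affine in $u_1$, it can be sampled from a coin of bias $u_1$. Here $u_1\in[1/8,7/8]$, so flipping one sign changes the law of $n$ samples by Kullback--Leibler divergence at most $37n\eta^2/N$. By Pinsker's inequality, no guess of a given sign is correct with probability above $\frac12+\frac12\sqrt{19n\eta^2/N}$. Hence $n=\Omega(N/\eta^2)$.
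\end{proof}

\subsection{Swap-Rigid Configurations from Combs}

The literals of a comb are unconstrained on most of its contexts. We remove this freedom by passing to order indiscernibles, a standard use of Ramsey's theorem in model theory.

\begin{lemma}[Isolating the Nodes of a Hierarchy]\label{lem:ramsey}
Let $1\le s\le r$ be an integer. For every $M$ there are contexts $z_a$, $a\in[M]^s$, such that for every word $u$ over $[M]$ of length $1,\dots,s$, some literals $h,h'$ satisfy
\[
h(z_a)-h'(z_a)=\1\{u\text{ is a prefix of }a\}\qquad\text{for all }a\in[M]^s .
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of these words $u$. By Lemma~\ref{lem:rank}, there is an $(M',s)$-comb with $M'$ as large as we like. Color each set $\{w_1<\dots<w_{2s}\}\subseteq[M']$ by the table of values
\[
h_{(w_{i_1},\dots,w_{i_j})}\bigl(x_{(w_{l_1},\dots,w_{l_s})}\bigr),
\qquad j\in[s],\quad i_1,\dots,i_j,l_1,\dots,l_s\in[2s].
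\]
The number of colors depends only on $s$. By Ramsey's theorem, there is a monochromatic set of size $2|U|+2s$. Let $W$ consist of its $2|U|$ smallest elements. For words $v,v'$ over $W$, the value $h_v(x_{v'})$ depends only on the length of $v$ and the relative order of the letters of the concatenation $vv'$. To see this, pad the set of letters to size $2s$ with the remaining elements of the monochromatic set.

Split $W$ into pairs of consecutive elements $e^-(u)<e(u)$, one pair for each $u\in U$. For $u=(u_1,\dots,u_j)$, let
\[
\hat u=\bigl(e(u_1),e(u_1u_2),\dots,e(u_1\cdots u_j)\bigr),
\]
and let $\check u$ be $\hat u$ with its last letter replaced by $e^-(u)$. Put $z_a=x_{\hat a}$, $h=h_{\hat u}$, and $h'=h_{\check u}$. If $u$ is a prefix of $a$, then $h(z_a)=1$ and $h'(z_a)=0$ by the definition of a comb. Otherwise neither $e(u)$ nor $e^-(u)$ occurs in $\hat a$ or among the first $j-1$ letters of $\hat u$. These two letters are adjacent in $W$, so $\hat u\hat a$ and $\check u\hat a$ have the same relative order, and $h(z_a)=h'(z_a)$.
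\end{proof}

\begin{proposition}[Swap-Rigidity]\label{prop:swap}
For all integers $1\le s\le\min\{k,r\}$ and $M\ge2$, there is a $\tau$-swap-rigid configuration of size $M^s$ with $\tau=1/(80sM(1+\log M))$.
\end{proposition}

\begin{proof}
Use the contexts of Lemma~\ref{lem:ramsey}, which are distinct, with $b(z_a)=(a_1/M,\dots,a_s/M,0,\dots,0)$. Let $\nu$ be mixed, and let $\delta=\max_g\|\Cov_\nu(g,b)\|_1$. Let $a^*_j\in[M]$ be an integer nearest to $M\E_\nu b_j$. Consider a word $u=(a^*_1,\dots,a^*_{j-1},i)$ with $i\ne a^*_j$, and let $\nu(u)$ be the mass of the contexts with prefix $u$. For the literals $h,h'$ associated with $u$,
\[
2\delta\ge|\Cov_\nu(h-h',b_j)|=\nu(u)\Bigl|\frac iM-\E_\nu b_j\Bigr|\ge\nu(u)\frac{|i-a^*_j|}{2M}.
\]
Every $a\ne a^*$ has a prefix of this form. Summing over $j$ and $i$ gives
\[
\tfrac1{10}\le1-\nu(z_{a^*})\le8sM(1+\log M)\,\delta .\qedhere
\]
\end{proof}

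\subsection{Rigid Configurations with Many Levels}

For ordinary error, one distribution on groups must expose all mixed buckets at once. The next result shows that, given enough levels, nearly all patterns of any $m$ groups can be made rigid with $\tau$ close to $1/m$. The qualifiers refer to exponents.

\begin{proposition}[Multiscale Labels]\label{prop:many}
There is $C=C(k)$ such that the following holds. Suppose $m\ge2$ groups cut out $N$ patterns. Let $L\in[k]$, $k'=\lfloor k/L\rfloor$, and $\Lambda=\log(3mN)$. Then there is a $\tau$-rigid configuration of size at least $N/(C\Lambda^C)$ with
\[
\tau=\frac{m^{-1-1/(2L)}\,N^{-2/k'}}{C\Lambda^C}.
\]
\end{proposition}

\begin{proof}
Choose one context for each pattern of the groups $g_1,\dots,g_m$, and identify it with its pattern. This gives $Z_0\subseteq\{0,1\}^m$ with $|Z_0|=N$. Let $\rho=m^{1/L}$. Constants in this proof depend only on $k$. As in Assouad's embedding theorem~\cite{embedding}, different scales will use different blocks of coordinates.

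\paragraph{Sampling the Groups.}
Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$. Put $I_0=\varnothing$ and $I_\ell=\{i:\xi_i\le\rho^{\ell-L}\}$ for $\ell\in[L]$. The sets are nested and $I_L=[m]$. Let $H_\ell=H_\ell(x,x')$ be Hamming distance on the coordinates in $I_\ell$. By Chernoff bounds and a union bound, we can fix the sets so that for all $x,x'\in Z_0$ and $0\le\ell\le L$,
\[
|I_\ell|\le2\rho^\ell+C\Lambda,
\qquad
\tfrac12\rho^{\ell-L}H_L-C\Lambda\le H_\ell\le2\rho^{\ell-L}H_L+C\Lambda .
\]
The case $\ell=0$ holds because $\rho^{-L}H_L\le1$. It follows that
\begin{equation}\label{eq:growth}
H_\ell\le C\Lambda\,\rho^{\ell-j}\max\{H_j,1\}\qquad(0\le j<\ell\le L).
\end{equation}

\paragraph{Making the Branching Uniform.}
An \emph{$\ell$-block} is an equivalence class of the relation $H_\ell=0$ on $Z_0$. Let $B_\ell(x)$ be the $\ell$-block of $x$, so that $B_0(x)=Z_0$ and $B_L(x)=\{x\}$. Round each ratio $|B_{\ell-1}(x)|/|B_\ell(x)|$ up to a power of two. Let $Z_1$ be the set of points with the most common vector $(n_1,\dots,n_L)$ of rounded ratios. Then $|Z_1|\ge N/(2+\log_2N)^L$ and $\prod_\ell n_\ell\le2^LN$. Each $(\ell-1)$-block contains at most $n_\ell$ of the $\ell$-blocks that meet $Z_1$.

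\paragraph{Projecting.}
For $\ell\in[L]$, let $A_\ell$ be a $k'\times m$ matrix with independent standard Gaussian entries in the columns $I_\ell$ and zeros elsewhere. Then $A_\ell x$ is constant on $\ell$-blocks, and $A_\ell(x-x')$ has independent centered Gaussian coordinates of variance $H_\ell$. Let $\gamma_\ell=(4Ln_\ell)^{-1/k'}$. Discard $x\in Z_1$ if, for some $\ell$, some $x'\in Z_1\cap B_{\ell-1}(x)\setminus B_\ell(x)$ satisfies
\[
\|A_\ell(x-x')\|_\infty\le\gamma_\ell\sqrt{H_\ell}.
\]
This event depends on $x'$ only through its $\ell$-block, and it has probability at most $\gamma_\ell^{k'}$. So $x$ is discarded with probability at most $1/4$. With probability at least $1/2$, the set $Z$ of remaining points contains half of $Z_1$. By Gaussian tail bounds and~\eqref{eq:growth}, we can fix such an outcome in which, for some $K=C\Lambda\ge1$, all matrix entries have absolute value at most $K$ and
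\begin{equation}\label{eq:stretch}
\|A_\ell(x-x')\|_1\le K\sqrt{\rho^{\ell-j}\max\{H_j,1\}}
\qquad(x,x'\in Z_0,\ 0\le j<\ell\le L).
\end{equation}
We may also assume $|I_\ell|\le K\rho^\ell$.

Choose a representative in every block, and write $c_\ell(x)$ for that of $B_\ell(x)$. Define
\[
b^\ell(x)=\tfrac12\1+\frac{A_\ell\bigl(x-c_{\ell-1}(x)\bigr)}{2K\sqrt\rho}.
\]
By~\eqref{eq:stretch} with $j=\ell-1$, this lies in $[0,1]^{k'}$. Let $b=(b^1,\dots,b^L)$, padded with zeros to length $k$.

\paragraph{A Positive Test for Every Pair.}
For $x,x'\in Z$, put
\[
T_\ell(x,x')=\rho^{-\ell}\bigl\langle A_\ell(x-x'),\,b^\ell(x)-b^\ell(x')\bigr\rangle .
\]
Suppose $x\ne x'$, and let $j$ be the least index with $H_j\ge1$. For $\ell<j$ we have $T_\ell=0$. The two points share the representative $c_{j-1}$, so
\[
T_j=\frac{\rho^{-j-1/2}}{2K}\|A_j(x-x')\|_2^2\ge\frac{\gamma_j^2}{2K}\,\rho^{-j-1/2}H_j .
\]
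For $\ell>j$, inequality~\eqref{eq:stretch} gives
\[
|T_\ell|\le K\rho^{-j-(\ell-j)/2}\sqrt{H_j}\le K\rho^{-j-1/2}H_j .
\]
The two bounds carry the same power of $\rho$, so weights that do not involve $\rho$ can absorb the interference. Set $w_1=1$ and $w_{\ell+1}=w_\ell\gamma_\ell^2/(4LK^2)$. The weights decrease, and
\begin{equation}\label{eq:positive}
\sum_{\ell=1}^Lw_\ell T_\ell
\ge\rho^{-j-1/2}H_j\Bigl(\frac{w_j\gamma_j^2}{2K}-LKw_{j+1}\Bigr)
=\rho^{-j-1/2}H_jLKw_{j+1}
\ge\rho^{-L-1/2}w_{L+1}.
\end{equation}

\paragraph{Averaging over a Bucket.}
Let $\nu$ be mixed, and draw $x,x'$ independently from $\nu$. They differ with probability at least $1/10$, and every $T_\ell$ vanishes when they agree. Since $x_i=g_i(x)$,
\[
\E T_\ell=2\rho^{-\ell}\sum_{i\in I_\ell}\bigl\langle A_\ell e_i,\Cov_\nu(g_i,b^\ell)\bigr\rangle
\le2K\rho^{-\ell}\sum_{i\in I_\ell}\|\Cov_\nu(g_i,b)\|_1 .
\]
Let $\lambda$ give $g_i$ mass proportional to $\sum_{\ell:i\in I_\ell}\rho^{-\ell}$. These numbers sum to at most $LK$. Taking expectations in~\eqref{eq:positive} and using $w_\ell\le1$ gives
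\[
\E_{g\sim\lambda}\|\Cov_\nu(g,b)\|_1\ge\frac{\rho^{-L-1/2}w_{L+1}}{20LK^2}.
\]
Finally, $\rho^{-L-1/2}=m^{-1-1/(2L)}$, and $\prod_\ell n_\ell\le2^LN$ gives $w_{L+1}\ge N^{-2/k'}/(C\Lambda^C)$.
\end{proof}

\subsection{Rigid Configurations with Few Levels}

When $d$ is much larger than $k$, Proposition~\ref{prop:many} gives only about $\eps^{-k/2}$ contexts. To approach $\eps^{-k}$, we need tests that separate adjacent label values with a margin much larger than their spacing. We start from the following result of~\cite{online}, in the form given in~\cite[Lemma~3.3]{multilevel}, taken at accuracy $1/100$.

\begin{lemma}[Approximation of Threshold Signs]\label{lem:walsh}
There is a universal constant $C_{\mathrm W}$ such that for every power of two $B\ge2$ there are an integer $S\le C_{\mathrm W}\log^3B$ and vectors $\phi(\sigma)\in\{\pm1\}^S$, $\psi(\sigma)\in\R^S$ for $\sigma\in[B]$ with
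\[
\bigl|\langle\psi(\sigma),\phi(\sigma')\rangle-\sgn(\sigma'-\sigma)\bigr|\le\tfrac1{100}
\qquad\text{for all }\sigma,\sigma'\in[B],
\]
where $\sgn(0)=0$.
\end{lemma}

We now lengthen this ordered sequence without letting the dimension grow.

\begin{lemma}[Long Ordered Sequences in Fixed Dimension]\label{lem:chain}
Let $B$ and $S$ be as above. There is $K_B\ge1$ such that for every $L\ge1$ there are points $u_i\in[-1,1]^{S+1}$ and affine functions $F_i:\R^{S+1}\to\R$, for $i\in[B^L]$, with
\[
F_i(u_i)=0,\qquad\sgn(i'-i)\,F_i(u_{i'})\ge\tfrac12\cdot100^{-L}\quad(i'\ne i).
\]
The linear coefficients of each $F_i$ have $\ell_1$ norm at most $K_B$.
\end{lemma}

\begin{proof}
Identify $[B^L]$ with the words $a\in[B]^L$ in lexicographic order. Write $G(\sigma,\sigma')=\langle\psi(\sigma),\phi(\sigma')\rangle$, and set
\[
y(a)=\sum_{\ell=1}^L10^{-\ell}\phi(a_\ell),\qquad
w(a)=\sum_{i=1}^L10^{-i}\psi(a_i),\qquad
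z(a)=\sum_{i<\ell}10^{-i-\ell}G(a_i,a_\ell).
\]
Let $u_a=(y(a),z(a))$ and $F_a(y,z)=\langle w(a),y-y(a)\rangle-(z-z(a))$. The bounds on the points and coefficients are immediate. Expanding gives
\[
F_a(u_{a'})=\sum_{i<\ell}10^{-i-\ell}\bigl[G(a_i,a'_\ell)-G(a'_i,a'_\ell)\bigr]
+\sum_{i\ge\ell}10^{-i-\ell}\bigl[G(a_i,a'_\ell)-G(a_i,a_\ell)\bigr].
\]
Let $j$ be the first position at which $a$ and $a'$ differ. Every term with $\min\{i,\ell\}<j$ vanishes. The term $i=\ell=j$ has the sign of $a'_j-a_j$ and magnitude at least $0.98\cdot100^{-j}$. The other terms have total magnitude at most $2.02\,(\frac{100}{81}-1)\,100^{-j}<0.48\cdot100^{-j}$.
\end{proof}

The next proof finds this structure inside an arbitrary set of patterns. It uses a second-moment argument of the kind familiar from projection theorems~\cite{kaufman}.

\begin{proposition}[Rich Families Contain Long Orders]\label{prop:few}
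Let $B$ and $S$ be as above, and let $t=k(S+1)$. There is $C=C(k,B)$ such that the following holds for every integer $L\ge1$. If $m\ge C$ groups cut out $N\ge C\cdot100^{Lt}$ patterns, then there is a $\tau$-rigid configuration of size at least $B^{kL}m^{-t}/C$ with $\tau=(100B)^{-L}m^{-2}/C$.
\end{proposition}

\begin{proof}
As before, identify $N$ contexts with distinct points of $\{0,1\}^m$. Let $\gamma=100^{-L}/(80kK_B)$. For large $C$ we have $N\gamma^t\ge1$. For $a\in[B^L]^k$, define the target $U_a=(u_{a_1},\dots,u_{a_k})\in[-1,1]^t$.

\paragraph{Hitting Many Targets.}
Let $A$ be a $t\times(m+1)$ matrix of independent standard Gaussians, and put $\Phi(x)=A(x,1)$. Let $W_a$ be the number of patterns $x$ with $\|\Phi(x)-U_a\|_\infty\le\gamma$. Each coordinate of $\Phi(x)$ is a centered Gaussian with variance in $[1,m+1]$. It falls within $\gamma$ of a given point of $[-1,1]$ with probability between $c\gamma/\sqrt m$ and $\gamma$. For $x\ne x'$, the Gram determinant of $(x,1)$ and $(x',1)$ is a positive integer. So corresponding coordinates of $\Phi(x)$ and $\Phi(x')$ have joint density at most $1/(2\pi)$. The rows of $A$ are independent, and hence
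\[
\E W_a\ge N(c\gamma/\sqrt m)^t,
\qquad
\E W_a^2\le N\gamma^t+N^2\gamma^{2t}\le2N^2\gamma^{2t}.
\]
By Cauchy--Schwarz, $\Prob[W_a>0]\ge c'm^{-t}$ with $c'=c^{2t}/2$. For large $m$, the probability that some entry of $A$ exceeds $m$ in absolute value is at most half of this. We can therefore fix $A$, with entries bounded by $m$, such that $W_a>0$ for at least a $c'm^{-t}/2$ fraction of the indices $a$.

For each of these indices, choose a pattern $x_a$ counted by $W_a$, and put $b(x_a)=a/B^L$. By Lemma~\ref{lem:chain}, distinct targets are more than $2\gamma$ apart in $\ell_\infty$, so the $x_a$ are distinct.

\paragraph{Rigidity.}
Let $\nu$ be mixed, and let $a^*_j\in[B^L]$ be an integer nearest to $B^L\E_\nu b_j$. For some $j$, the event $a_j\ne a^*_j$ has mass at least $1/(10k)$. Let $f(x)$ be $F_{a^*_j}$ applied to the $j$-th block of $S+1$ coordinates of $\Phi(x)$. Then $f(x_a)$ is within $100^{-L}/(80k)$ of $F_{a^*_j}(u_{a_j})$.

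If $a_j\ne a^*_j$, then $f(x_a)$ and $b_j(x_a)-\E_\nu b_j$ have the same sign, and their magnitudes are at least $100^{-L}/4$ and $B^{-L}/2$. If $a_j=a^*_j$, their magnitudes are at most $100^{-L}/(80k)$ and $B^{-L}/2$. Hence
\[
\Cov_\nu(f,b_j)\ge\frac{(100B)^{-L}}2\Bigl(\frac1{40k}-\frac1{80k}\Bigr).
\]
Up to an additive constant, $f$ is a linear combination of the $m$ groups with coefficients bounded by $K_Bm$. The claim follows with $\lambda$ uniform on these groups.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A configuration of size one has no mixed distribution, so it is $1$-rigid. Thus $\SC^{\sw}(\eps)\ge\SC(\eps)=\Omega(\eps^{-2})$. This settles (i) when $r=0$ and (ii) when $d=0$.

For (i), apply Propositions~\ref{prop:swap} and~\ref{prop:rigid} with $M=\lfloor c/(\eps\log(1/\eps))\rfloor$ for a small constant $c$.

For (ii) and (iii), we may assume $d\ge1$. Let $m\to\infty$ along a sequence on which $N=\pi(m)=m^{d+o(1)}$. By Proposition~\ref{prop:rigid} at $\eps=c\tau$, rigid configurations of size at least $m^{x+o(1)}$ with $\tau=m^{-x'+o(1)}$ and $x'>0$ give $\alpha-2\ge x/x'$. Proposition~\ref{prop:many} therefore yields
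\[
\alpha-2\ge\frac{d}{1+\frac1{2L}+\frac{2d}{\lfloor k/L\rfloor}}\qquad\text{for every }L\in[k].
\]
The choice $L=1$ gives $\alpha-2\ge(\frac3{2d}+\frac2k)^{-1}\ge\frac27\min\{k,d\}$. For $L=\lceil\sqrt{k/(8d)}\rceil$, we use $\lfloor k/L\rfloor\ge k/(2L)$ to bound the denominator by
\[
1+2\sqrt{2d/k}+4d/k\le\bigl(1+2\sqrt{d/k}\bigr)^2 .
\]
This proves (ii).

For (iii), we may assume that $d/k$ exceeds a large universal constant, since otherwise the claim follows from $\alpha\ge2$. Let $B$ be the largest power of two with $(C_{\mathrm W}\log^3B+1)^2\le d/k$, and write $B=100^\beta$. Then $\beta\ge c(d/k)^{1/6}$ and $\beta>1$. Put $y=d/t$, where $t=k(S+1)$. Since $(S+1)^2\le d/k$, we have $y\ge S+1\ge2$, and so $t\le ky$. Apply Proposition~\ref{prop:few} with the largest admissible $L$, for which $100^L=m^{y+o(1)}$. We obtain
\[
\alpha-2\ge\frac{k\beta y-t}{(\beta+1)y+2}\ge k\,\frac{\beta-1}{\beta+2}\ge k\Bigl(1-\frac3\beta\Bigr).\qedhere
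\]
\end{proof}

\section{The Upper Bound}\label{sec:upper}

We use two learners. The first partitions the context space, and its exponent does not involve $k$. The second discretizes the prediction space, and its exponent does not involve $\cG$. Constants in this section may depend on the property and on $\cG$.

\subsection{Regularity Assumptions and Main Result}

\begin{assumption}[Prediction Grids]\label{ass:grid}
There is a constant $C_1$ such that for every integer $Q\ge1$, some set $\cP_Q\subseteq\cP$ of size at most $C_1Q^k$ satisfies $\min_{p\in\cP_Q}\|R(p,\mu)\|_1\le C_1/Q$ for every $\mu\in\cM$.
\end{assumption}

Up to the choice of norm, this is Assumption~4.1(iii) of~\cite{multilevel}. Let $\mathcal K_Q$ be the closure of the set of arrays $(R(p,\mu))_{p\in\cP_Q}$ with $\mu\in\cM$. It is compact and convex, and every array in it has an entry of norm at most $C_1/Q$.

\begin{theorem}[Upper Bounds for Every Group Family]\label{thm:upper}
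Suppose Assumption~\ref{ass:grid} holds. There is a constant $C$ such that, for all $\eps\le1/2$,
\begin{align*}
\SC(\eps)&\le C\min\bigl\{\eps^{-k},\ \pi(\lceil C\eps^{-1}\log(1/\eps)\rceil)\bigr\}\,\eps^{-2}\log(1/\eps),\\
\SC^{\sw}(\eps)&\le C\eps^{-(2+\min\{k,r\})}\log(1/\eps).
\end{align*}
In particular, $\alpha\le2+\min\{k,d\}$.
\end{theorem}

\subsection{Partitions on Which the Groups Are Nearly Constant}

Fix a probability measure $\omega$ on $\cX$. For a set $A$ and a finite partition $\cB$, define
\[
\imp_g(A)=\min_{\sigma\in\{0,1\}}\omega(A\cap\{g\ne\sigma\}),
\]
\[
\Imp(\cB)=\sup_{g\in\cG}\sum_{A\in\cB}\imp_g(A),
\qquad
\Imp^{\sw}(\cB)=\sum_{A\in\cB}\sup_{g\in\cG}\imp_g(A).
\]
A \emph{tree partition} is a partition into the nonempty leaves of a decision tree. After queries with an empty child are removed, the tree has exactly one leaf for each cell.

\begin{lemma}[A Partition for Ordinary Error]\label{lem:ordinary-partition}
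For every $\omega$ and $\eps\le1/2$, there is a tree partition with at most $\pi(\lceil C\eps^{-1}\log(1/\eps)\rceil)$ cells and $\Imp(\cB)\le\eps$.
\end{lemma}

\begin{proof}
Start from the trivial partition. While some $g$ has $\sum_A\imp_g(A)>\eps$, split every cell by $g$. A coin of bias $p$ has at least $2\min\{p,1-p\}$ bits of entropy, so each step raises the entropy of the partition by at least $2\eps$ bits. After $m$ steps, $2\eps m\le\log_2\pi(m)=O(\log(m+1))$. The process therefore stops within $C\eps^{-1}\log(1/\eps)$ steps.
\end{proof}

\begin{lemma}[A Partition for Swap Error]\label{lem:swap-partition}
Suppose $r<\infty$. For every $\omega$ and $\eps\le1/2$, there is a tree partition with at most $C\eps^{-r}$ cells and $\Imp^{\sw}(\cB)\le C\eps$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rank}, $r$ is an integer and $\cX$ contains no $(M,r+1)$-comb for some $M$. We prove the following by induction on $s$. If $A$ contains no $(M,s+1)$-comb, then some decision tree cuts $A$ into at most $2^M\eps^{-s}$ pieces $F$ with
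\[
\sum_F\sup_g\imp_g(F)\le s2^M\eps\,\omega(A).
\]
For $s=0$, keep splitting any piece on which some group is not constant. By Lemma~\ref{lem:few}, this stops with at most $2^{M-1}$ pieces, and their impurity is zero.

Let $s\ge1$. If $\omega(A)=0$, no split is needed. Otherwise, while some piece $F$ and group $g$ have $\imp_g(F)\ge\eps\,\omega(A)$, split $F$ by $g$. Every piece has mass at least $\eps\,\omega(A)$, so this stops with at most $1/\eps$ pieces. By Lemma~\ref{lem:few}, at most $2^M$ of them contain an $(M,s)$-comb. Keep these as they are; they contribute at most $2^M\eps\,\omega(A)$. Apply the induction hypothesis to each of the others.
\end{proof}

\subsection{The Partition Learner}

\begin{proposition}[Learning from a Partition]\label{prop:partition}
Suppose Assumption~\ref{ass:grid} holds, and suppose every $\omega$ admits a tree partition with at most $N$ cells and $\Imp(\cB)\le\eps$. Then $O(N\eps^{-2}\log(N/\eps))$ samples suffice to find a deterministic predictor with $\MCErr=O(\eps)$, with probability at least $2/3$. The same holds with $\Imp^{\sw}$ and $\SwErr$.
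\end{proposition}

\begin{proof}
Draw two samples, each of size $n=O(N\eps^{-2}\log(N/\eps))$. Choose $\cB$ for the empirical distribution of the contexts in the first sample.

For any groups $(g_A)_{A\in\cB}$, the sum $\sum_A\imp_{g_A}(A)$ is a minimum of masses of sets, each decided by a tree with at most $2N$ leaves. By the Sauer--Shelah lemma, such sets have $\exp(O(N\log n))$ traces on $n$ points. By the Vapnik--Chervonenkis inequality~\cite{vc}, with probability at least $9/10$ all their empirical and population masses agree to within $\eps$. The relevant population impurity of $\cB$ is then at most $2\eps$.

Let $Q=\lceil1/\eps\rceil$. For an assignment $(p_A)\in\cP_Q^{\cB}$, consider the total bias
\[
\sum_{A\in\cB}\bigl\|\E[\1_A(X)R(p_A,Y)]\bigr\|_1 .
\]
For each cell of positive mass, the array of expected residuals conditional on that cell lies in $\mathcal K_Q$. So some assignment has total bias at most $C_1\eps$. Output an assignment that minimizes the empirical total bias on the second sample. Apply Hoeffding's inequality to the at most $(2^k|\cP_Q|)^N$ choices of an assignment and of signs for the coordinates. With probability at least $9/10$, the output has total bias at most $(C_1+2)\eps$.

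For every cell $A$ and group $g$, replacing $g$ by its majority value on $A$ gives
\[
\bigl\|\E[g(X)\1_A(X)R(p_A,Y)]\bigr\|_1\le\bigl\|\E[\1_A(X)R(p_A,Y)]\bigr\|_1+kR_{\max}\imp_g(A).
\]
Sum over the cells, with one group in the ordinary case and one group per cell in the swap case. Cells that receive the same prediction are combined by the triangle inequality.
\end{proof}

The partition in this proof uses neither the outcomes nor the property. The same buckets therefore serve every property at once, including levels that are added later.

\subsection{The Grid Learner}

The second learner is the forecaster of~\cite{multilevel}, which follows~\cite{nrrx}, with a larger set of experts.

\begin{proposition}[Learning on a Prediction Grid]\label{prop:grid}
Under Assumption~\ref{ass:grid}, $O(\eps^{-(k+2)}\log(1/\eps))$ samples suffice to find a randomized predictor with $\SwErr=O(\eps)$, with probability at least $2/3$.
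\end{proposition}

\begin{proof}
Let $Q=\lceil1/\eps\rceil$ and $\xi=\eps/|\cP_Q|$. Draw $O(\xi^{-1}\log(1/\xi))$ contexts, and let $\cG_0$ contain one group for each trace on them. Then $\log|\cG_0|=O(\log(1/\eps))$. Apply the $\eps$-net theorem~\cite{hw} to symmetric differences of groups. With probability at least $9/10$, every group differs from a member of $\cG_0$ on mass at most $\xi$. For predictors supported on $\cP_Q$, replacing $\cG$ by $\cG_0$ then changes the swap error by at most $kR_{\max}\eps$.

An expert $e$ chooses $g_p\in\cG_0$ and $\sigma_p\in\{\pm1\}^k$ for each $p\in\cP_Q$. The number $E$ of experts satisfies $\log E=O(Q^k\log(1/\eps))$. Put $f_e(x,p,y)=g_p(x)\langle\sigma_p,R(p,y)\rangle$, so that
\[
\SwErr_{\mathsf D}(\Pi;\cG_0)=\max_e\E f_e(X,P,Y).
\]
Process $T$ fresh samples in order. On round $t$, let $w_t$ be the exponential weights distribution on experts. Given $x$, consider the bilinear game in which we choose a distribution for $p\in\cP_Q$, the opponent chooses an array $(z_p)\in\mathcal K_Q$, and we pay the expectation of $g_p(x)\langle\sigma_p,z_p\rangle$ over $p$ and $e\sim w_t$. Every array has an entry of norm at most $C_1/Q$. By the minimax theorem, some distribution $\Pi^t_x$ pays at most $C_1/Q$ against all arrays. It can be chosen to depend only on the pattern of $x$ on $\cG_0$. Expert $e$ then receives the gain $\E_{p\sim\Pi^t_{X_t}}f_e(X_t,p,Y_t)$.

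By $\cM$-compatibility, the gain averaged over $w_t$ has conditional expectation at most $C_1/Q$. Gains are bounded by $kR_{\max}$, so exponential weights has regret $O(\sqrt{T\log E})$. For each expert, the gains minus their conditional expectations given the past are bounded martingale differences. The expected maximum of the absolute values of these $E$ sums is also $O(\sqrt{T\log E})$. For $\Pi=\frac1T\sum_t\Pi^t$, the average of the conditional expectations is $\E f_e(X,P,Y)$. Therefore
\[
\E\,\SwErr_{\mathsf D}(\Pi;\cG_0)\le\frac{C_1}Q+O\Bigl(\sqrt{\frac{\log E}T}\Bigr).
\]
Take $T=\lceil\eps^{-2}\log E\rceil$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Proposition~\ref{prop:grid} gives the terms involving $k$, since $\MCErr\le\SwErr$. Proposition~\ref{prop:partition} with Lemmas~\ref{lem:ordinary-partition} and~\ref{lem:swap-partition} gives the other terms; in both cases $N$ is polynomial in $1/\eps$. Rescale $\eps$ by a constant.
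\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the characterization stated in the introduction.

\begin{corollary}[Sample Complexity for Every Group Family]\label{cor:main}
For every regular $k$-level property and every family $\cG$ as in Section~\ref{sec:setup},
\[
\SC^{\sw}(\eps)=\widetilde\Theta\bigl(\eps^{-(2+\min\{k,r\})}\bigr).
\]
Moreover, for a universal constant $C$,
\[
\max\left\{\frac27,\ 1-C\left(\frac{\min\{k,d\}}{\max\{k,d\}}\right)^{1/6}\right\}\min\{k,d\}
\ \le\ \alpha-2\ \le\ \min\{k,d\}.
\]
In particular, for fixed $\cG$, we have $\alpha\to2+d$ along every sequence of regular properties with $k\to\infty$.
\end{corollary}

\section{Canonical Instantiations}\label{sec:examples}

Section~5 of~\cite{multilevel} verifies our assumptions, on the law classes specified there, for mean and mean absolute deviation, for mean, variance, and skewness, and for quantile and CVaR. The mean of an outcome in $[0,1]^k$, with residual $p-y$, is a regular property for every $k$. It remains to compute $d$ and $r$. We add the constant group to each family below.

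We use one general observation. Adding to $\cG$ all Boolean functions of at most $w$ of its members, for a fixed $w$, changes neither $d$ nor $r$. Indeed, each new query can be simulated by $w$ old ones. In particular, protecting intersections of a bounded number of groups does not change the exponents in Corollary~\ref{cor:main} that are expressed through $d$ and $r$.

\subsection{Numerical Attributes}

\begin{proposition}[Thresholds, Boxes, Halfspaces]
Coordinate thresholds, axis-parallel boxes, and halfspaces in $\R^D$ all have $d=D$ and $r=\infty$.
\end{proposition}

\begin{proof}
An arrangement of $m$ hyperplanes has $O(m^D)$ faces, and $m$ coordinate thresholds can form a grid with $\Omega(m^D)$ cells. Binary search on one coordinate gives $\pi^{\ad}(m)=2^m$. A box is a Boolean function of $2D$ thresholds, and boxes imitate thresholds on any bounded set.
\end{proof}

\begin{corollary}[An Unbounded Separation]
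For thresholds on $\R$ and every regular $k$-level property,
\[
\SC(\eps)=\widetilde O(\eps^{-3}),\qquad\SC^{\sw}(\eps)=\widetilde\Theta(\eps^{-(k+2)}).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\pi(m)=m+1$, and Corollary~\ref{cor:main} with $r=\infty$.
\end{proof}

\subsection{Categorical Attributes and Hierarchies}

\begin{proposition}[Categorical Groups]
Let $\cX=\mathbb N^D$. The family of all conjunctions of conditions $x_i=c$ has $d=r=D$. The subfamily whose members fix a prefix $(x_1,\dots,x_j)$, for $j\le D$, has $d=1$ and $r=D$.
\end{proposition}

\begin{proof}
For the first family it suffices to consider the single conditions $x_i=c$. Asking about $\lfloor m/D\rfloor$ values of each attribute gives $d\ge D$. In a decision tree with no empty nodes, each path has at most one positive answer per attribute. Hence $\pi^{\ad}(m)\le\sum_{i\le D}\binom mi$, and $d\le r\le D$.

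Any two prefix groups are nested or disjoint. A pattern of $m$ such groups is thus determined by the smallest of them that contains the context, if there is one. So $\pi(m)\le m+1$ and $d=1$. The points of $[M]^D$ and their prefix groups form an $(M,D)$-comb, so $r\ge D$. The reverse inequality is inherited from the first family.
\end{proof}

For example, swap multicalibration of mean, variance, and skewness takes $\widetilde\Theta(\eps^{-3})$ samples for one categorical attribute, $\widetilde\Theta(\eps^{-4})$ for a hierarchy of depth two, and $\widetilde\Theta(\eps^{-5})$ for one numerical attribute. Ordinary multicalibration takes $\widetilde O(\eps^{-3})$ samples in all three cases.

\subsection*{Statement of AI Use}

This paper, including its proofs, was produced by an AI system.

\end{document}
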